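\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\fh}{\widehat f}

\title{\bf Consistency of Image Denoising by Local Clustering and Adaptive
Smoothing: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for denoising matter whenever the restored image is analyzed
further. Basak and Mukherjee (2024) state that their integrated denoising
method has error $O(\max(h_n,\gamma_n^{1/2}))$ at every non-singular point,
where $h_n$ and $\gamma_n$ are the smoothing and clustering bandwidths. This
statement cannot be proved at full strength, because it is false. The rate can
fail for a constant image, and the estimator can be inconsistent on a straight
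edge. We prove a corrected theorem for the same estimator, which gives the
stated rate at every interior point off the jump curves under explicit
conditions on the tuning parameters. For bandwidths that are powers of $n$,
these conditions are necessary as well as sufficient. The proof takes about a
page and uses none of the three lemmas on which the original argument rests.
\end{abstract}

\section{Introduction}

Medical, industrial and satellite images are usually denoised before they are
compared or monitored. Any error left by the denoiser passes into the later
analysis, so it is useful to know at which points, and how fast, this error
vanishes as the resolution grows.

Several families of methods aim to remove noise while keeping edges. In jump
regression analysis, one may locate the edges first \citep{QY} and then avoid
smoothing across them \citep{Q98}. Steering kernels \citep{TFM} adapt the shape
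of the neighborhood to the image. Local clustering \citep{MQ} divides a
neighborhood according to the observed intensities. \citet{BM}, henceforth BM,
combine these ideas: they cluster near detected edges and fit a polynomial on an
adaptive ellipse elsewhere. The argument for their main theorem uses an
expansion of local slopes and a Hausdorff rate for the detected edges, both
quoted from \citet{QY}, and a rate for clustering quoted from \citet{MQ}. We know
of no other argument for that theorem, and of no earlier correction.

Related work shows that smoothers guided by a single observed intensity are
delicate on an edge. \citet{HM} prove consistency of an M-smoother in smooth
regions, but at edges and corners they assume that the range of the noise is
smaller than the jump. \citet{ASW} find that Yaroslavsky's filter is nearly
optimal at low noise and loses this advantage once the intensities from the two
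sides mix. The influence of the weight of the central pixel in patch-based
averaging is also well recognized \citep{WTN}.

The aim of this note is to prove what is true in the theorem of BM as simply as
possible. At a fixed point off the edges, it does not matter whether the edges
are located correctly. It is enough that no nearby pixel is flagged by mistake.
The random ellipse is then a non-random disc, and the error is a single normal
variable. This removes the need for Hausdorff convergence, for the geometry of
the ellipse, and for any analysis of clustering. The ingredients are standard.
Thresholds that exceed the largest noise term are familiar from \citet{DJ}.
Comparing an adaptive smoother with its non-adaptive version in a homogeneous
region is the propagation idea of \citet{PS}. Our treatment of local polynomial
weights follows \citet[Section~1.6]{T}.

Section~\ref{method} recalls the procedure. Section~\ref{theory} states the
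corrected theorem, and Section~\ref{examples} gives the counterexamples.
Section~\ref{remarks} concludes. All proofs are in the Appendix.

\section{Methodology}\label{method}

At the pixels $p\in\{1/n,2/n,\dots,1\}^2$ we observe
\[
z_p=f(p)+\epsilon_p,
\]
where the $\epsilon_p$ are independent $N(0,\sigma^2)$ variables and
$0<\sigma<\infty$. Nothing is assumed about the dependence between different
$n$. The function $f$ is bounded, and it is continuously differentiable on
$(0,1)^2\setminus J$, where the closed set $J$ is the union of the jump location
curves (JLCs). BM leave the estimate $\widehat\sigma$ unspecified. We allow any
estimate that almost surely lies in a fixed compact subset of $(0,\infty)$ for
all large $n$, such as a strongly consistent one.

\subsection{Detection of edge pixels}

Write $k=k_n\ge1$ for the detection bandwidth, called $h_n^*$ in the theorem of
BM. Let $v_p$ be the gradient of the least squares plane on the window
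\[
N(p)=\{p+(s,t)/n:\ s,t=-k,\dots,k\}.
\]
Let $p'$ and $p''$ be the nearest pixels in the directions $\pm v_p$ whose
windows are disjoint from $N(p)$. They lie within $O(k/n)$ of $p$. The pixel $p$
is \emph{flagged} as an edge pixel if
\[
\delta_p=\min\big(\|v_p-v_{p'}\|,\|v_p-v_{p''}\|\big)
\;>\;t_n=\widehat\sigma\sqrt{\chi^2_{2,\alpha_n}/(kS_x^2)}.
\]
Here $\chi^2_{2,\alpha_n}=2\log(1/\alpha_n)$, and $S_x^2\asymp k^2/n^2$ is the
sample variance of the first coordinates in a window. Thus, almost surely,
\[
t_n\asymp\tau_n:=nk^{-3/2}\sqrt{\log(1/\alpha_n)}.
\]

\subsection{Local smoothing}

Given a point $P$, let $d_1$ be its distance to the nearest flagged pixel $P_1$.
Let $d_2\ge d_1$ be its distance to the nearest flagged pixel in the strip of
half-width $d_1$ that is centered at $P$ and perpendicular to $PP_1$. The
distance to an empty set is infinite.

If $d_1\ge\gamma_n$, form the ellipse centered at $P$ with half-axes
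$\min(d_i-\gamma_n,h_n)$, $i=1,2$. Thus $h_n$ is the largest permitted half-axis.
The estimate $\fh(P)$ is the value at $P$ of the kernel-weighted least squares
polynomial of a fixed degree $L\ge0$ on this ellipse. When the ellipse is the
disc of radius $h_n$, the weights are $K((p-P)/h_n)$. We take $K$ to be
non-negative, continuous on the closed unit disc, zero outside it, and not
identically zero.

If $d_1<\gamma_n$, the pixels within $\gamma_n$ of $P$ are split into two
clusters by the intensity threshold that maximizes the ratio of the
between-cluster to the within-cluster sum of squares. (If $P$ is not a pixel, use
the nearest pixel in this step.) Then $\fh(P)$ is the weighted average of the
$z_q$ over the cluster containing $P$, with weights
\[
W_q=\exp\{-A_q/(2\widehat\sigma^2B_n)\}.
\]
Here $B_n>0$, and $A_q$ is the average of $(z_{q+u}-z_{P+u})^2$ over a non-random
patch of offsets $u$. The size of the patch will play no role.

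\subsection{Procedure parameters}

The assumptions of BM on the parameters are
\begin{equation}\label{H}
\begin{gathered}
k=O(n^\beta)\ \text{with }\beta<1,\qquad \alpha_n=O(1/\log\log n),\\
h_n\to0,\qquad nh_n\to\infty,\qquad \gamma_n<h_n,\qquad
\gamma_n=O(n^{-1}\log n).
\end{gathered}
\end{equation}
In their proof, $B_n$ is at most of the order of the square root of the
bandwidth. The choice $B_n=\gamma_n^{1/2}$ meets this requirement for either
bandwidth.

\section{Statistical Properties}\label{theory}

Theorem~1 of BM assumes \eqref{H} and the existence of one-sided derivatives on
the JLCs. It asserts that
\begin{equation}\label{claim}
\fh(P)=f(P)+O(r_n),\qquad r_n=\max(h_n,\gamma_n^{1/2}),
\end{equation}
at every point $P$ at a positive distance from the singular points of the JLCs.
Their proof intends this almost surely (a.s.). A point of a JLC is non-singular
if the JLCs locally separate just two regions, and these contain two opposite
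quadrants with vertex at that point.

The following result is the corrected statement.

\begin{theorem}\label{main}
Let $P\in(0,1)^2\setminus J$. Let $D\subset(0,1)^2\setminus J$ be a closed disc
centered at $P$, and let $\omega$ be the modulus of continuity of $\nabla f$ on
$D$. Assume \eqref{H} and
\begin{equation}\label{quiet}
nk^{-2}\sqrt{\log n}+\omega(k/n)=o(\tau_n).
\end{equation}
Then
\[
\fh(P)=f(P)+O\Big(h_n+\frac{\sqrt{\log n}}{nh_n}\Big)\quad\text{a.s.}
\]
Moreover, \eqref{claim} holds in probability if and only if
$\liminf_n nh_nr_n>0$.
\end{theorem}

If $\log n=O(k)$, the first term in \eqref{quiet} is $o(\tau_n)$, because
$\alpha_n\to0$. If $k=O(n^{2/3})$, so is the second, because then
$\tau_n\to\infty$. Comparing $\sqrt{\log n}/(nh_n)$ with $r_n$ now gives the rate
of BM.

\begin{corollary}\label{cor}
Assume \eqref{H}, $\log n=O(k)$ and $k=O(n^{2/3})$. Suppose that, for some $c>0$,
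either $\gamma_n\asymp n^{-1}\log n$ and $h_n\ge cn^{-1/2}$, or
$h_n\ge cn^{-1/2}(\log n)^{1/4}$. Then \eqref{claim} holds a.s.\ at every
$P\in(0,1)^2\setminus J$.
\end{corollary}

\noindent{\bf Remark:} These results need no regularity of the JLCs, no one-sided
derivatives, and no condition on $B_n$. On the other hand, they exclude the
points of $J$ and restrict the parameters further than \eqref{H} does. The next
section shows why such restrictions are needed.

\section{Counterexamples}\label{examples}

Let $P=(1/2,1/2)$, which is a pixel for even $n$. For $a,\beta\in(0,1)$, take
\begin{equation}\label{power}
k=\lceil n^\beta\rceil,\quad \alpha_n=\frac1{\log\log n},\quad h_n=n^{-a},\quad
\gamma_n=\frac{\log n}{n},\quad B_n=O(h_n^{1/2}).
\end{equation}
These choices satisfy \eqref{H} for large $n$ and include $B_n=\gamma_n^{1/2}$.
Each image below has either no JLC or a single straight one, so $P$ is covered by
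the assertion of BM.

\begin{theorem}\label{false}
Under \eqref{power}, assertion \eqref{claim} fails, even in probability, in each
of the following cases.
\begin{enumerate}
\item[(i)] $a>1/2$ and $f\equiv0$.
\item[(ii)] $\beta>2/3$ and $f(u)=\|u-P\|^{1+\eta}$, where $0<\eta<1$ and
$(1-\beta)\eta<3\beta/2-1$.
\item[(iii)] $a$ and $\beta$ are arbitrary, and $f(x,y)$ equals $0$ for $x<1/2$,
a constant $\Delta>0$ for $x>1/2$, and any constant on the line $x=1/2$.
\end{enumerate}
In cases (ii) and (iii), $\fh(P)-f(P)$ converges in distribution to
$N(0,\sigma^2)$ along even $n$. For $f=8\sigma\mathbf 1\{x\ge1/2\}$, the
estimator remains inconsistent at $P$ if the $W_q$ are replaced by any
non-negative weights with positive sum over the cluster.
\end{theorem}

Together with Corollary~\ref{cor}, this settles the family \eqref{power}.
\emph{The rate \eqref{claim} holds for every $f$ at every interior point off the
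JLCs if and only if $a\le1/2$ and $\beta\le2/3$. No choice of $a$, $\beta$ and
$B_n$ extends it to all non-singular points of the JLCs.}

The examples also locate the gaps in the original argument. Its Taylor expansion
bounds the bias but omits the averaged noise, which dominates in (i). In (ii) the
detector keeps flagging a point of an image that has no edges. In (iii) the
clustering step essentially returns the noisy value $z_P$, so Lemma~3 of BM does
not hold for that step. We make no claim about the original procedures of
\citet{QY} and \citet{MQ}.

\medskip
\noindent{\bf Remark:} We have used $S_x^2$ as BM define it. Reading it instead as
the sum of squares along one row of the window divides $\tau_n$ by $\sqrt k$.
Theorem~\ref{main} and its proof hold verbatim with this smaller $\tau_n$, but
\eqref{quiet} must then be assumed in Corollary~\ref{cor}. This reading does not
rescue \eqref{claim}. Cases (ii) and (iii) persist because a lower threshold
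flags more pixels. Case (i) persists with $\alpha_n=\exp(-\log^2n)$, which
\eqref{H} allows.

\section{Concluding Remarks}\label{remarks}

At a fixed point off the JLCs, the integrated method with a suitable threshold is
eventually an ordinary local polynomial smoother, and this explains its rate. On
the JLCs the stated theorem fails. The rate itself can be attained there by a
different estimator, once the value of $f$ on a JLC is fixed by a convention. We
record this using one-sided windows, an idea found in \citet{NM} and \citet{Q04}.

\begin{proposition}\label{sector}
Let $P\in(0,1)^2$ be non-singular. If $P\in J$, assume that
$f(u)=f_\pm+O(\|u-P\|)$ on the two sides of $J$, for constants $f_\pm$, and that
$f$ equals its larger one-sided limit on $J$ near $P$. Divide the disc of radius
$R_n=(n^{-1}\log n)^{1/2}$ about $P$ into eight equal open sectors. Then the
largest of the eight sector averages of the $z_p$ is $f(P)+O(R_n)$ a.s.
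\end{proposition}

For $\gamma_n\asymp n^{-1}\log n$, this is the rate \eqref{claim} both on and off
the JLCs. It is only a pointwise statement. At a finite resolution the rule
enlarges bright regions, so we do not propose it for practical use.

\begin{thebibliography}{99}\small

\bibitem[Arias-Castro et~al.(2012)]{ASW}
Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and
minimax rates for non-local means and related adaptive kernel-based methods.
\emph{SIAM J. Imaging Sci.} 5, 944--992. arXiv:1112.4434.

\bibitem[Basak and Mukherjee(2024)]{BM}
Basak, S. and Mukherjee, P.~S. (2024). An efficient image denoising method
integrating multi-resolution local clustering and adaptive smoothing.
arXiv:2407.20210.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D.~L. and Johnstone, I.~M. (1994). Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika} 81, 425--455.

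\bibitem[Hillebrand and M\"uller(2007)]{HM}
Hillebrand, M. and M\"uller, C.~H. (2007). Outlier robust corner-preserving
methods for reconstructing noisy images. \emph{Ann. Statist.} 35, 132--165.

\bibitem[Mukherjee and Qiu(2015)]{MQ}
Mukherjee, P.~S. and Qiu, P. (2015). Image denoising by a local clustering
framework. \emph{J. Comput. Graph. Statist.} 24, 254--273.

\bibitem[Nagao and Matsuyama(1979)]{NM}
Nagao, M. and Matsuyama, T. (1979). Edge preserving smoothing.
\emph{Comput. Graph. Image Process.} 9, 394--407.

\bibitem[Polzehl and Spokoiny(2006)]{PS}
Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local
likelihood estimation. \emph{Probab. Theory Related Fields} 135, 335--362.

\bibitem[Qiu(1998)]{Q98}
Qiu, P. (1998). Discontinuous regression surfaces fitting.
\emph{Ann. Statist.} 26, 2218--2245.

\bibitem[Qiu(2004)]{Q04}
Qiu, P. (2004). The local piecewisely linear kernel smoothing procedure for
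fitting jump regression surfaces. \emph{Technometrics} 46, 87--98.

\bibitem[Qiu and Yandell(1997)]{QY}
Qiu, P. and Yandell, B. (1997). Jump detection in regression surfaces.
\emph{J. Comput. Graph. Statist.} 6, 332--354.

\bibitem[Takeda et~al.(2007)]{TFM}
Takeda, H., Farsiu, S. and Milanfar, P. (2007). Kernel regression for image
processing and reconstruction. \emph{IEEE Trans. Image Process.} 16, 349--366.

\bibitem[Tsybakov(2009)]{T}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

\bibitem[Wu et~al.(2012)]{WTN}
Wu, Y., Tracey, B. and Noonan, J.~P. (2012). James--Stein type center pixel
weights for non-local means image denoising. arXiv:1211.1656.

\end{thebibliography}

\appendix
\section{Appendix}

For a non-random pixel $p$ whose window lies in the image, write $m_p=Ev_p$. We
use the following elementary fact.
\begin{itemize}
\item[(G)] Suppose that for each $n$ we have $O(n^2)$ centered normal variables
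with standard deviations at most $s_n$. Then a.s., for all large $n$, they are
all bounded in absolute value by $3s_n\sqrt{\log n}$.
\end{itemize}
Indeed, each variable violates the bound with probability at most $2n^{-9/2}$, so
the union bound and the Borel--Cantelli lemma apply.

\begin{lemma}\label{slope}
Almost surely, $\max_p\|v_p-m_p\|=O(nk^{-2}\sqrt{\log n})$. If $f$ is
continuously differentiable on the square spanned by $N(p)$, then each coordinate
of $m_p$ is a convex combination of values of the corresponding partial
derivative on that square.
\end{lemma}

\begin{proof}
Put $Q=\sum_{s,t=-k}^k s^2=(2k+1)^2k(k+1)/3\ge k^4$. The regressors $1,s,t$ are
orthogonal on the window, so the first coordinate of $v_p$ is
\begin{equation}\label{ls}
\frac nQ\sum_{s,t=-k}^k s\,z_{p+(s,t)/n}
=\sum_{s=1}^k\sum_{t=-k}^k\frac{2s^2}{Q}\cdot
\frac{z_{p+(s,t)/n}-z_{p+(-s,t)/n}}{2s/n}.
\end{equation}
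Its variance is $\sigma^2n^2/Q$, and (G) gives the first assertion. The
coefficients $2s^2/Q$ sum to one, and the mean value theorem gives the second.
The other coordinate is treated in the same way.
\end{proof}

\begin{lemma}\label{weights}
Let $P\in(0,1)^2$, $h_n\to0$ and $nh_n\to\infty$. For large $n$, the local
polynomial estimate on the disc of radius $h_n$ about $P$ is $\sum_p\ell_pz_p$,
where the $\ell_p$ are non-random, vanish outside the disc, sum to one, and are
uniformly $O((nh_n)^{-2})$.
\end{lemma}

\begin{proof}
Let $u_p=(p-P)/h_n$, and let $U(u)$ be the vector of monomials of degree at most
$L$, with first entry $1$. The matrix
$M_n=(nh_n)^{-2}\sum_pK(u_p)U(u_p)U(u_p)^T$ is a Riemann sum converging to
$\int KUU^T$. This limit is positive definite, since a non-zero polynomial cannot
vanish on an open set. Hence $M_n^{-1}$ is bounded for large $n$. The normal
equations give
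\[
\ell_p=(nh_n)^{-2}K(u_p)\,e_1^TM_n^{-1}U(u_p),
\]
and $\sum_p\ell_p=e_1^TM_n^{-1}M_ne_1=1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Let $2\rho$ be the radius of $D$. For large $n$ and every pixel $p$ within $\rho$
of $P$, the windows of $p,p',p''$ lie in $D$, and their union has diameter
$O(k/n)$. Since $D$ is convex, $\omega$ is subadditive. Lemma~\ref{slope} and
\eqref{quiet} therefore give, a.s.\ and uniformly in these $p$,
\[
\delta_p=O\big(nk^{-2}\sqrt{\log n}+\omega(k/n)\big)=o(t_n).
\]
So eventually no pixel within $\rho$ of $P$ is flagged. Then
$d_2\ge d_1\ge\rho>h_n+\gamma_n$, and the ellipse is the disc of radius $h_n$. By
Lemma~\ref{weights}, a.s.\ for all large $n$,
\[
\fh(P)-f(P)=G_n:=\sum_p\ell_p\{f(p)-f(P)\}+\sum_p\ell_p\epsilon_p .
\]

The variable $G_n$ is normal. The disc contains $O((nh_n)^2)$ pixels and $f$ is
Lipschitz on $D$, so $EG_n=O(h_n)$. The variance $\sigma^2\sum_p\ell_p^2$ has
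exact order $(nh_n)^{-2}$: the upper bound comes from the size of the $\ell_p$,
and the lower bound from $\sum_p\ell_p=1$ and the Cauchy--Schwarz inequality.
Now (G) gives the almost sure bound.

If $\liminf nh_nr_n>0$, then the mean and standard deviation of $G_n$ are both
$O(r_n)$, so \eqref{claim} holds in probability. Conversely, the density of $G_n$
is uniformly $O(nh_n)$, so $\Pr(|G_n|\le Cr_n)=O(nh_nr_n)$ for every fixed $C$.
If $\liminf nh_nr_n=0$, this probability tends to zero along a subsequence, and
\eqref{claim} fails in probability.
\end{proof}

This completes the proof of the corrected theorem. The next lemma is needed only
for the counterexamples.

\begin{lemma}\label{self}
Under \eqref{power}, let $\widetilde f(P)$ be the output of the clustering rule
at $P=(1/2,1/2)$. Then $\widetilde f(P)-z_P\to0$ in probability along even $n$.
\end{lemma}

\begin{proof}
Let $\lambda=(\log n)^{-3}$ and $q\ne P$. Each difference $z_{q+u}-z_{P+u}$ is
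normal with variance $2\sigma^2$, so it lies in $[-\lambda,\lambda]$ with
probability at most $\lambda/\sigma$. If $A_q\le\lambda^2/2$, at least half of
the differences lie in that interval. By Markov's inequality, this has
probability at most $2\lambda/\sigma$.

There are $O(\log^2n)$ pixels within $\gamma_n$ of $P$. Hence, with probability
tending to one, all of them other than $P$ satisfy
$W_q\le\exp\{-\lambda^2/(4\widehat\sigma^2B_n)\}\le1/n$, where we used
$B_n=O(n^{-a/2})$. The cluster contains $P$, and $W_P=1$. On this event,
\[
|\widetilde f(P)-z_P|\le\frac1n\sum_{\|q-P\|\le\gamma_n}|z_q-z_P|.
\]
The right side has expectation $O(n^{-1}\log^2n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{false}]
Under \eqref{power},
\[
\tau_n\asymp n^{1-3\beta/2}\sqrt{\log\log\log n},\qquad
nk^{-2}\sqrt{\log n}=o(\tau_n),\qquad \tau_n=o(n/k).
\]
In particular, $\max_p\|v_p-m_p\|=o(\tau_n)$ a.s.\ by Lemma~\ref{slope}.

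\emph{Case (i).} Here $\omega=0$, so \eqref{quiet} holds. Since
$nh_nr_n=\max(n^{1-2a},n^{1/2-a}\sqrt{\log n})\to0$, Theorem~\ref{main} shows
that \eqref{claim} fails in probability.

In the other two cases it suffices to show that a.s.\ $P$ is flagged for all
large even $n$. Then $d_1=0$, the clustering rule is used, and Lemma~\ref{self}
gives $\fh(P)-f(P)=\epsilon_P+o_p(1)$.

\emph{Case (ii).} By symmetry, $m_P=0$. Let $q$ be $P'$ or $P''$. As $N(q)$ and
$N(P)$ are disjoint, some coordinate of $q-P$, say the first, has modulus at
least $(2k+1)/n$. On the square spanned by $N(q)$, the points $u=(x,y)$ therefore
satisfy $|x-1/2|\ge k/n$ and $\|u-P\|=O(k/n)$. So
\[
f_x(u)=(1+\eta)(x-1/2)\|u-P\|^{\eta-1}
\]
has constant sign there, and modulus at least $c(k/n)^\eta$ for a constant
$c>0$. Lemma~\ref{slope} gives $\delta_P\ge c(k/n)^\eta-o(\tau_n)$. Our choice of
$\eta$ makes $\tau_n=o((k/n)^\eta)$, so $P$ is eventually flagged.

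\emph{Case (iii).} By \eqref{ls}, $m_P=(3n\Delta/(4k+2),\,0)$. Since
$\tau_n=o(n/k)$, the direction of $v_P$ tends to the horizontal. Thus $P'$ and
$P''$ are $o(k)$ rows from $P$, and disjointness of the windows puts them at
least $2k+1$ columns from $P$. The function $f$ is constant on their windows, so
$m_{P'}=m_{P''}=0$. Hence $\delta_P\asymp n/k$, and $P$ is eventually flagged.

\emph{Arbitrary weights.} Let $f=8\sigma\mathbf 1\{x\ge1/2\}$. By case (iii), the
clustering rule is eventually used. The total sum of squares is fixed, so the
chosen split minimizes the within-cluster sum of squares among threshold splits.
The observations are a.s.\ distinct. Any minimizer over \emph{all} partitions
into two sets assigns each value to a nearest cluster mean, and is therefore a
threshold split. It follows that the chosen split is such a minimizer.

Let $g_q$ be the mean of the cluster of $q$, and let $\|\cdot\|_*$ be the root
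mean square over the pixels within $\gamma_n$ of $P$. Since $f$ takes two values,
$\|z-g\|_*\le\|z-f\|_*=\sigma+o_p(1)$. Hence
$\|g-f\|_*^2\le4\sigma^2+o_p(1)$. Each value of $f$ occupies a fraction of these
pixels tending to $1/2$, and $(3\sigma)^2/2>4\sigma^2$. So, with probability
tending to one, one cluster mean is within $3\sigma$ of $0$ and the other is
within $3\sigma$ of $8\sigma$. Their midpoint then lies in $[\sigma,7\sigma]$.
If also $z_P<\sigma$, then $P$ belongs to the lower cluster, all of whose values
are at most $7\sigma$. Consequently, along even $n$,
\[
\liminf\Pr\{\fh(P)\le f(P)-\sigma\}\ge\Pr\{N(0,1)<-7\}>0.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{sector}]
The number of pixels in each sector has order $(nR_n)^2$. By (G), a.s.\ all eight
averages are within $O(\sqrt{\log n}/(nR_n))=O(n^{-1/2})$ of their expectations.
On the whole disc, $f\le f(P)+O(R_n)$; at points of $J$ this follows by taking
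one-sided limits. Moreover, $f=f(P)+O(R_n)$ on some open quadrant of the disc. If
$P\notin J$ any quadrant will do, and if $P\in J$ non-singularity provides one on
the side with the larger limit. Every open quadrant contains one of the eight
sectors. The largest expectation is therefore $f(P)+O(R_n)$.
\end{proof}

\end{document}
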